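# What the Untrusted Relay Learns: Exact Equivocation and Secrecy Rates of Multi-Way Compute-and-Forward with Random Lattice Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ users who share one dithered nested lattice code and exchange messages through an honest but curious relay, over a Gaussian channel $H$ with power $P$. Earlier work bounds the relay's information by the sum capacity of the multiple access channel (MAC). We determine it exactly. For a random code of rate $R$ it is $\sum_i\min\{R,\sigma_i\}$ bits per channel use, where $\sigma_1\le\dots\le\sigma_L$ are the slopes of the canonical (Harder–Narasimhan) polygon of the lattice with Gram matrix $I+PH'H$. The same slopes are the exact thresholds for decoding linear combinations.

When the relay has to decode $L-1$ combinations, the optimal secrecy sum rate of the random ensemble is $\sigma_2-\sigma_1$ if the shortest vector of that lattice has no zero entry, and zero otherwise. This holds for both weak and strong secrecy. For continuous fading, full power and fewer relay antennas than users, we find in closed form the high-power limit of the probability that this rate is positive. For $L=3$ and $L=4$ it is 91.0% and 86.6%, against 41.6% and 11.9% for the earlier rate. For a single-antenna relay we also solve the power allocation problem up to a term that vanishes at high power.

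## I. Introduction

Compute-and-forward [2] lets a relay decode integer combinations of simultaneously transmitted lattice codewords. If the combinations are decoded one at a time, the best rates are given by the successive minima of a lattice built from the channel. Their sum is within $\frac L2\log L$ bits of the MAC sum capacity [3]. Joint decoding gives larger achievable regions [4]–[6]. Sen, Lim and Kim [7] proved a matching ensemble converse for two users, finite-field inputs and one combination matched to the channel. It is also known that good computation codes are poor multiple access codes [8].

A relay that decodes only combinations can be kept ignorant of the messages. He and Yener [9] and Vatedka, Kashyap and Thangaraj [10] showed this for two users with equal gains. Ren et al. [11] treated unequal gains and one confidential message by scaling the lattices.

Richter, Scheunert, Engelmann and Jorswieck [1] considered $L$ users, arbitrary gains and a multi-antenna relay. They charge the relay with the whole MAC sum capacity $C$ and obtain the weak secrecy sum rate $S_0=[LR_{CF}-C]^+$, where $R_{CF}$ is the computation rate. They regard a code rate outside the MAC region as necessary for secrecy, and their simulations find few such channels once $L\ge3$. They leave strong secrecy and the power allocation open.

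In this work we ask how much the relay in this scheme actually learns. For random nested lattice codes we find its exact equivocation, given any set of linear combinations (Theorem 1). This yields the optimal computation rates, with a strong converse (Theorem 2), and the exact secrecy rate region of the scheme (Theorem 3). With three users, the secrecy rate can be positive although every rate at which the relay can decode the required combinations lies strictly inside the MAC region. We then treat, at high power, the power allocation for a single-antenna relay (Theorem 4) and the fraction of fading channels that support secrecy (Theorem 5).

These results describe a scheme and do not give the secrecy capacity of the channel. Separately scaled lattices as in [11], and relays that do not decode, are outside their scope. The exact converse concerns the random ensemble. For arbitrary nested lattice codes with a covering-good coarse lattice, we prove it up to a constant that depends only on $L$.

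Section II gives the model. Section III treats the multi-antenna relay and Section IV the single-antenna relay. Section V specializes to two and three users, Section VI discusses fading, and Section VII concludes. The longer proofs are in the appendix.

### A. Notation

Logarithms are binary, $[x]^+=\max\{0,x\}$, and $x'$ is the transpose of $x$. The $\ell$-th unit vector is $e_\ell$. A bar over an integer vector or a sublattice of $\mathbb Z^L$ denotes reduction modulo the prime $p$. A *Haar lattice* in $\mathbb R^m$ is drawn from the $\mathrm{SL}_m(\mathbb R)$-invariant probability measure on lattices of a given covolume, which is one unless stated otherwise.

## II. System Model

There are $L\ge2$ users and a relay with $\eta$ antennas. The channel matrix $H\in\mathbb R^{\eta\times L}$ has columns $h_\ell$. It is constant and known to all nodes. In the first phase the relay receives
$$Y=HX+Z,$$
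where row $\ell$ of $X\in\mathbb R^{L\times n}$ is the signal of user $\ell$. In $L-1$ further phases of length $n$, the relay sends $x_r$ and user $\ell$ receives $h_\ell'x_r+z_\ell$. All noise samples are independent $\mathcal N(0,1)$, and each node has power $P$. As in [1], rates are normalized by $n$.

### A. Nested Lattice Code

A code is a pair of lattices $\Lambda_C\subset\Lambda_F\subset\mathbb R^n$ with $\Lambda_F/\Lambda_C\cong\mathbb F_p^k$. Their Voronoi regions are $\mathcal V_C,\mathcal V_F$ and their covolumes are $V_C,V_F$. A sequence of codes is *admissible* with rate $R>0$ if $p\to\infty$ and
$$\mathcal V_C\subset\{\|x\|^2\le nP\},\qquad V_C=(2\pi eP)^{n/2}2^{-o(n)},\qquad k\log p=nR+o(n).\tag{1}$$
The first two conditions say that the coarse lattice is good for covering.

For the *random ensemble*, let $p$ be the first prime above $n^2$ and let $k=\lfloor nR/\log p\rfloor$. Take for $\Lambda_C$ a Haar lattice whose covolume is $n^{-4}$ times the volume of the ball in (1). Choose $\Lambda_F/\Lambda_C$ uniformly among the $k$-dimensional subspaces of $p^{-1}\Lambda_C/\Lambda_C$. This is the construction of [2], with the coarse lattice also drawn at random.

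The lattice $\Lambda_F$ is again a Haar lattice [12, Prop. 2.1]. A Haar lattice has covering density $O(n^3)$ with probability tending to one [12, Cor. 1.4], and in that case (1) holds. "For almost all codes" means with probability tending to one in this ensemble.

### B. Encoding

The messages $W_1,\dots,W_L$ are independent and uniform, and their rates tend to $R_1,\dots,R_L$. User $\ell$ has a binning map $\varphi_\ell$ from $\mathbb F_p^k$ onto its message set, with bins of equal size. It draws $t_\ell$ uniformly from the bin of $W_\ell$. The matrix $T$ with rows $t_\ell$ is therefore uniform. The users send
$$X=[T+U]\bmod\Lambda_C,$$
where the rows of the dither $U$ are independent, uniform on $\mathcal V_C$ and known to the relay.

The relay must decode $AT$, by any method, for some matrix $A$ over $\mathbb F_p$ such that
$$\text{no nonzero vector of }\ker A\text{ has a zero entry.}\tag{2}$$
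This is the rank condition of [1]: $AT$ and any one row of $T$ determine $T$. It forces $\dim\ker A\le1$. After the downlink phases, each user must know all messages.

A rate tuple is *achievable* if all error probabilities vanish and $I(W_1,\dots,W_L;Y,U)$ is $o(n)$ (weak secrecy) or $o(1)$ (strong secrecy). It is achievable *by the random ensemble* if, for some $R$, this holds for almost all codes. The bins, the matrix $A$ and the decoders may depend on the code.

## III. SIMO Multi-Way Relay Channel

### A. Channel Lattice

Let
$$M=I_L+PH'H,\qquad C=\tfrac12\log\det M .$$
The *channel lattice* $\Gamma$ is $\mathbb Z^L$ with squared norm $x'Mx$.

Throughout, $N$ denotes a primitive sublattice, that is, the intersection of $\mathbb Z^L$ with a subspace. If the columns of $B$ are a basis of $N$, put
$$d(N)=\tfrac12\log\det(B'MB),\qquad d(0)=0.$$
For a primitive vector $q$ we write $d(q)=d(\mathbb Zq)$. Only finitely many $N$ have $d(N)$ below a given bound.

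Let $N_1\vee N_2$ be the smallest primitive sublattice containing $N_1$ and $N_2$. Stuhler [13] and Grayson [14] showed that
$$d(N_1\cap N_2)+d(N_1\vee N_2)\le d(N_1)+d(N_2).\tag{3}$$
Their *canonical polygon* is the lower convex hull of the points $(\operatorname{rank}N,d(N))$. Let $\sigma_i$ be its slope on $[i-1,i]$. Then $\sigma_1\le\dots\le\sigma_L$ and $\sum_i\sigma_i=C$.

Put $f_R(N)=R\operatorname{rank}N-d(N)$. By the definition of the polygon,
$$\max_Nf_R(N)=\sum_{i=1}^L[R-\sigma_i]^+.\tag{4}$$
By (3), the maximizers are closed under intersection. We denote the smallest one by $N_R$. Its rank is the number of slopes below $R$, and it is the only maximizer if $R$ is not a slope.

**Lemma 1.** *For a primitive vector $q$ let*
$$\tau(q)=\min_{N\supsetneq\mathbb Zq}\frac{d(N)-d(q)}{\operatorname{rank}N-1}.$$
*Then $\tau(q)>d(q)$ if and only if $\sigma_1<\sigma_2$ and $q$ is a shortest vector of $\Gamma$. In that case $q$ is unique up to sign, $\sigma_1=d(q)$ and $\sigma_2=\tau(q)$.*

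*Proof.* Let $d(q)<R<\tau(q)$. If $q\notin N$, then (3) gives $f_R(N\vee\mathbb Zq)\ge f_R(N)+f_R(\mathbb Zq)>f_R(N)$. If $N\supsetneq\mathbb Zq$, then $f_R(N)<f_R(\mathbb Zq)$. Hence $\mathbb Zq$ is the only maximizer. Conversely, if $\mathbb Zq$ is the only maximizer, comparison with $0$ and with all $N\supsetneq\mathbb Zq$ gives $d(q)<R<\tau(q)$.

There is a unique maximizer of $f_R$, of rank one, exactly when $\sigma_1<R<\sigma_2$. It minimizes $d$ among the sublattices of rank one. ∎

We define
$$S=\begin{cases}\sigma_2-\sigma_1&\text{if }\sigma_1<\sigma_2\text{ and the shortest vector }q\text{ has no zero entry},\\0&\text{otherwise.}\end{cases}$$

### B. Relay Strategy

For any matrix $A$ over $\mathbb F_p$ with $L$ columns, let
$$f_{R,A}(N)=R\dim(\bar N\cap\ker A)-d(N),\qquad\Phi_A=\max_Nf_{R,A}(N).$$

**Theorem 1 (Equivocation).** *Fix $H$, $P$, $R$ and $\epsilon>0$. There is $c>0$ such that, for almost all codes and every $A$,*
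$$\Pr\Big\{\big|-\tfrac1n\log\Pr(T\mid Y,U,AT)-\Phi_A\big|>\epsilon\Big\}\le2^{-cn}.$$
*Consequently, in probability over the code, $\frac1nH(T\mid Y,U,AT)-\Phi_A\to0$ uniformly in $A$, and*
$$\tfrac1nI(T;Y,U)\to\sum_{i=1}^L\min\{R,\sigma_i\}.$$

**Theorem 2 (Decodable Combinations).** *Fix $H$, $P$ and $R$. For almost all codes and every $A$ the following hold.*

*a) If $R$ is not a slope and $A\bar N_R=0$, the relay can decode $AT$ with exponentially small error probability.*

*b) If $A\bar N_R\ne0$, every decoder finds $AT$ with exponentially small probability.*

Both theorems are proved in the appendix. They show that the optimal rate for decoding $m$ independent combinations is $\sigma_{L-m+1}$, so the $L$ optimal computation rates add up to exactly $C$. The bound $I(T;Y,U)\le nC$ used in [1] is tight only for $R\ge\sigma_L$, whereas the relay needs $R\le\sigma_2$.

Part a) is a lattice counterpart of the simultaneous decoding bounds in [5], [6]. To our knowledge, the equivocation formula, the converse and the role of the canonical polygon are new.

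### C. Decoding at the User Nodes

Suppose that $S>0$ and $\sum_\ell R_\ell<S$. Suppose also that the binning maps are linear and that $A$ has $L-1$ rows and satisfies (2).

The relay applies the concatenated map $\varphi(t)=(\varphi_1(t),\dots,\varphi_L(t))$ to each row of $AT$ and multicasts one result per phase. User $\ell$ knows $\varphi(t_\ell)$. By linearity and (2) it can solve for every $\varphi(t_j)$, which contains $W_j=\varphi_j(t_j)$. A multicast rate of $\sum_\ell R_\ell$ is therefore enough.

This rate is always available. Since $q$ has no zero entry, $\sigma_1=d(q)\ge\frac12\log L$. By (3),
$$\sigma_1+\sigma_2\le d(\mathbb Zq\vee\mathbb Ze_\ell)\le\sigma_1+\tfrac12\log(1+P\|h_\ell\|^2).$$
Hence $S<\frac12\log(1+P\|h_\ell\|^2/L)$ for every $\ell$. A Gaussian code with covariance $\frac PL\sum_jh_jh_j'/\|h_j\|^2$ gives user $\ell$ a signal-to-noise ratio of at least $P\|h_\ell\|^2/L$, which suffices.

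### D. Secrecy Rate Region

**Theorem 3 (Secrecy Rate Region).** *For the scheme of Section II, with any $H$ and $P$, the following hold.*

*a) Every tuple with $\sum_\ell R_\ell<S$ is achievable by the random ensemble with strong secrecy.*

*b) No tuple with $\sum_\ell R_\ell>S$ is achievable by the random ensemble, even with weak secrecy and an unlimited downlink.*

*c) No tuple with $\sum_\ell R_\ell>S+\frac L2\log(eL)+\log L$ is achievable with weak secrecy by any admissible sequence of codes.*

The proof is in the appendix. To compare with [1], recall that $R_{CF}$ is the maximum of
$$\rho=\min_i\big(-\tfrac12\log a_i'M^{-1}a_i\big)$$
over independent integer vectors $a_1,\dots,a_{L-1}$ whose common orthogonal primitive vector $q$ has no zero entry.

**Corollary 1.** *We have $S\ge S_0$, with equality for $L=2$. If $S_0>0$, then $L\sigma_2>C$.*

*Proof.* Take any independent $a_1,\dots,a_{L-1}$ orthogonal to $q$, and let $N\supsetneq\mathbb Zq$ have rank $r+1$. Some $r$ of the $a_i$ restrict to independent vectors of the dual of $N/\mathbb Zq$, each of length at most $2^{-\rho}$. Hadamard's inequality gives $d(N)-d(q)\ge r\rho$. Thus $\tau(q)\ge\rho$, and $N=\mathbb Z^L$ gives $d(q)\le C-(L-1)\rho$. Therefore
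$$\tau(q)-d(q)\ge L\rho-C.\tag{5}$$
If $S_0>0$, Lemma 1 gives $S\ge S_0$ and $\sigma_2\ge R_{CF}>C/L$. For $L=2$ and primitive $a_1$, all these steps are equalities. ∎

### E. Power Allocation

Transmit powers $P_\ell\le P$ replace $H$ by $H\operatorname{diag}(\sqrt{P_\ell/P})$ on the uplink. Theorem 3 applies to this matrix, since the actual downlink is at least as strong. If $S>0$, then $C\ge\sigma_1+(L-1)\sigma_2$ gives
$$2^{2(L-1)S}\le\frac{\det M}{(q'Mq)^L}\le\frac{\det M}{L^L}.\tag{6}$$
Reducing the powers cannot increase $\det M$. Under every allocation, the random ensemble therefore needs $\det(I+PH'H)>L^L$ for a positive secrecy rate.

## IV. SISO and MISO Multi-Way Relay Channel

Let the relay have one antenna. In the SISO case the users can realize every effective channel $g$ with $|g_\ell|\le|h_\ell|$. Beamforming gives the same set in the MISO case, with $|h_\ell|$ the norm of the channel vector of user $\ell$. Define
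$$\mu(h)=\max\Big\{\|g\|^2:\ |g_\ell|\le|h_\ell|,\ \sum_\ell g_\ell=0\Big\}.$$

We need the following form of a known equidistribution theorem. It is derived in the appendix.

**Lemma 2.** *Let $M_0$ be positive definite, let $1\le\eta<m$, and let $H\in\mathbb R^{\eta\times m}$ be random with a density. Scale the lattice $\mathbb Z^m$ with Gram matrix $M_0+PH'H$ to covolume one. As $P\to\infty$, it converges in law, up to isometry, to a Haar lattice.*

**Theorem 4 (Power Allocation).** *Let the relay have one antenna and let all $h_\ell\ne0$ be fixed. As $P\to\infty$, the suprema of $S$ and of $S_0$ over all power allocations both equal*
$$\frac1{2(L-1)}\log\frac{P\mu(h)}{L^L}+o(1).$$

*Proof.* By Corollary 1 it suffices to bound $S_0$ from below and $S$ from above.

For the lower bound, take $q=\mathbf 1$ and $\sum_\ell g_\ell=0$, so that $d(q)=\frac12\log L$. The quotient $\Gamma/\mathbb Zq$ is $\mathbb Z^{L-1}$ with Gram matrix $I-\frac1L\mathbf 1\mathbf 1'+P\check g\check g'$, where $\check g=(g_1,\dots,g_{L-1})'$. Draw $\check g$ uniformly from an open set of feasible points with $\|g\|^2>\mu(h)-\epsilon$.

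By Lemma 2, for all large $P$ some such $g$ puts the scaled quotient in any prescribed neighborhood of the cubic lattice. For $L=2$ this is automatic. The dual of the quotient then has a basis $a_1,\dots,a_{L-1}$ with $\rho\ge(C-\frac12\log L)/(L-1)-\epsilon$. Hence
$$S_0\ge\frac{C-\frac L2\log L}{L-1}-L\epsilon,\qquad C=\tfrac12\log(1+P\|g\|^2).$$

For the upper bound, take allocations along which $2^{2(L-1)S}/P$ tends to its upper limit. This limit is positive by the lower bound. By (6), $\|q\|^2+P(g'q)^2$ stays bounded. Along a subsequence, $q$ is therefore constant and $g$ converges to a feasible point with $g'q=0$. The upper limit is then at most $\|g\|^2/\|q\|^{2L}$.

Let $u=\max_\ell|q_\ell|$. The vector with entries $g_\ell q_\ell/u$ is feasible for $\mu(h)$, and all $|q_\ell|\ge1$, so $\|g\|^2\le u^2\mu(h)$. Bernoulli's inequality gives $\|q\|^{2L}\ge(L-1+u^2)^L\ge u^2L^L$. The upper limit is thus at most $\mu(h)/L^L$. ∎

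We have $\mu(h)=\|h\|^2$ exactly when the $|h_\ell|$ split into two groups with equal sums. Evaluating the constant in Theorem 4 therefore contains the NP-hard partition problem.

## V. 2-User and 3-User Case

For two users, Theorem 3 and Corollary 1 show that the sum rate $S_0$ of [1] is optimal for the ensemble and is achievable with strong secrecy. For $h=(1,1)'$ it is $[\frac12\log(\frac12+P)-\frac12]^+$.

The slightly larger jamming rate of [1, Thm. 2] is thus not attained by the ensemble with public dithers. Its derivation takes $I(X_2;X_2+Z)$ to be about $\frac n2\log(1+P)$. Given the dither, this quantity is at most $nR$.

For three users, $S$ and $S_0$ differ. Let $h=(2,3,5)'$, $P\ge54$ and $q=(1,1,-1)'$, so that $2^{2d(q)}=3$. A rank-two $N$ with primitive normal vector $a$ has
$$2^{2d(N)}=\|a\|^2+P\|a\times h\|^2.$$
If $q\in N$, then $a\times h\in\mathbb Zq$. This value is then $38$ for $a=\pm h$, and at least $3P$ otherwise. For rank three we have $\sqrt{(1+38P)/3}>38/3$. Lemma 1 gives
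$$\sigma_2=\tfrac12\log\tfrac{38}3,\qquad S=\tfrac12\log\tfrac{38}9\approx1.04\text{ bit}.$$

On the other hand, $(38/3)^{|J|}<1+P\sum_{\ell\in J}h_\ell^2$ for every nonempty set $J$ of users. Every rate at which the relay can decode two combinations thus lies strictly inside the MAC region, and $S_0=0$ by Corollary 1.

## VI. Discussion

Inside the MAC region the relay could separate independently drawn codebooks. With a common lattice it also faces the competitors $X+qw$, for row vectors $w\in\Lambda_F$. About $2^{n(R-d(q))}$ of them are plausible, however large $C$ is. Secrecy is available from the rate $\sigma_1$, where this ambiguity appears, up to the rate $\sigma_2$, where it spreads to further directions.

### A. Achievability of Positive Secrecy Rates

The share of fading channels with a positive secrecy rate is estimated by simulation in [1]. Its high-power limit can be computed. Let $v_1=1$ and
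$$v_m=\prod_{i=2}^m\pi^{-i/2}\,\Gamma(i/2)\,\zeta(i),$$
where $\Gamma(\cdot)$ is the gamma function.

**Theorem 5 (Fading).** *Let $1\le\eta<L$, let $H$ have a density, and let all users transmit at power $P$. There are constants $\alpha_L$ and $\beta_L$, depending only on $L$, such that for every $x\ge0$*
$$\lim_{P\to\infty}\Pr\{S>x\}=\alpha_L2^{-(L-1)x},\qquad\lim_{P\to\infty}\Pr\{S_0>x\}=\beta_L2^{-(L-1)x}.$$
*With the sum running over all ordered tuples of positive integers,*
$$\alpha_L=\frac1{Lv_L}\sum_{n_1+\dots+n_j=L-1}\frac{(-1)^{j-1}\,v_{n_1}\cdots v_{n_j}}{(n_1+n_2)\cdots(n_{j-1}+n_j)\,(L-n_j)}.\tag{7}$$
*The first values are as follows.*

| $L$ | $\alpha_L$ (exact rate $S$) | $\beta_L$ (rate $S_0$ of [1]) |
|---|---|---|
| 2 | $3/\pi\approx0.955$ | $3/\pi\approx0.955$ |
| 3 | $\dfrac{2\pi-3}{3\zeta(3)}\approx0.910$ | $\dfrac1{2\zeta(3)}\approx0.416$ |
| 4 | $\dfrac{45\zeta(3)+45-25\pi}{2\pi^2\zeta(3)}\approx0.866$ | $\dfrac{45}{32\pi^2\zeta(3)}\approx0.119$ |

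The proof is in the appendix. The limits depend neither on the fading law nor on the number $\eta<L$ of relay antennas. At high power, most of the drop from two to four users comes from the bound $S_0$ and not from the encoder. We claim no rate of convergence, and at moderate power the threshold $L^L$ in (6) remains a real obstacle.

Without power control, the secrecy rate stays bounded in probability as $P$ grows. By Theorem 3c), no admissible code changes this. With power control and a single-antenna relay, it grows like $\frac1{2(L-1)}\log P$.

## VII. Conclusion

For a common random nested lattice code, the canonical polygon of the channel lattice determines what an untrusted relay learns and what it can compute. The gap between its first two slopes is the secrecy sum rate of multi-way compute-and-forward, provided the shortest vector involves every user. We have not determined how much of the constant in Theorem 3c) specially designed lattices can gain.

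## Appendix

### A. Two List Estimates

In the actual system, $X$ is uniform on $\mathcal V_C^L$, $T$ is independent of $(X,Y)$, and $U=[X-T]\bmod\Lambda_C$. Let $\Pr_G$ be the law obtained in the same way when the entries of $X$ are i.i.d. $\mathcal N(0,P)$. Comparing densities and using (1) gives
$$\Pr\le\kappa_n{\Pr}_G,\qquad\kappa_n=\big((2\pi eP)^{n/2}/V_C\big)^L=2^{o(n)}.\tag{8}$$

Let $\hat X=PM^{-1}H'Y$ and $E=X-\hat X$. Under $\Pr_G$, the error $E$ is independent of $(Y,T)$ and has i.i.d. columns $\mathcal N(0,PM^{-1})$. We give $\mathbb R^{L\times n}$ the norm $\|\Delta\|_M^2=\operatorname{tr}(\Delta'M\Delta)$. In this norm $E$ is white with variance $P$.

Let $\Lambda_A$ consist of all $\Delta\in\Lambda_F^L$ whose class $\bar\Delta$ modulo $\Lambda_C$ satisfies $A\bar\Delta=0$. The pair $(U,AT)$ determines the coset $X+\Lambda_A$.

Let $N$ have rank $r$, and write $\dim(\bar N\cap\ker A)=r-s$. Since $\mathrm{SL}_r(\mathbb Z)\to\mathrm{SL}_r(\mathbb F_p)$ is onto, $N$ has a basis $B$ whose last $r-s$ columns reduce to a basis of $\bar N\cap\ker A$. Put $\mathcal S_N=\{BD:D\in\mathbb R^{r\times n}\}$. Because $N$ is primitive,
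$$\Lambda_A\cap\mathcal S_N=B(\Lambda_C^s\times\Lambda_F^{r-s}).$$
This lattice has covolume
$$V_{A,N}=2^{nd(N)}V_C^sV_F^{r-s}=(2\pi eP)^{rn/2}\,2^{-nf_{R,A}(N)+o(n)},\tag{9}$$
where the $o(n)$ term is uniform in $A$ and $N$.

The next two lemmas extend Poltyrev's volume arguments [15] from one lattice to all the subspaces $\mathcal S_N$.

**Lemma 3.** *Fix an admissible sequence and $\epsilon>0$. Any list $\mathcal L(Y,U,AT)$ of at most $J=2^{n(\Phi_A-\epsilon)}$ matrices contains $X$ with exponentially small probability, uniformly in $A$.*

*Proof.* If $\Phi_A=0$, the list is empty. Otherwise let $N\ne0$ attain $\Phi_A$. Write $E=E_1+E_2$, where $E_1$ is the orthogonal projection onto $\mathcal S_N$. Work under $\Pr_G$ and fix $(Y,E_2)$. Averaging over $T$ only, put
$$\psi(x)=\Pr\{x\in\mathcal L(Y,[x-T]\bmod\Lambda_C,AT)\}.$$

For $\Delta\in\Lambda_A$, replacing $(x,T)$ by $(x+\Delta,T+\bar\Delta)$ does not change the list. Hence $\sum_{\Delta\in\Lambda_A}\psi(x+\Delta)\le J$. The integral of $\psi$ over $\hat X+E_2+\mathcal S_N$ is therefore at most $JV_{A,N}$.

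The event $\|E_1\|_M^2<(1-\delta)rnP$ is exponentially unlikely. Outside it, the density of $E_1$ is at most $(2\pi eP)^{-rn/2}e^{\delta rn/2}$. By (9), this region contributes at most $2^{-n\epsilon+o(n)}e^{\delta Ln/2}$ to $\mathbb E\psi(X)$. Take $\delta$ small and apply (8). ∎

**Lemma 4.** *Let $M$ be any positive definite matrix of fixed size $L$, and let $E$ have i.i.d. columns $\mathcal N(0,PM^{-1})$. Let $\nu_A$ count the nonzero $\Delta\in\Lambda_A$ with $\|E+\Delta\|_M\le\|E\|_M$, and put $\Phi_A^*=\max_{N\ne0}f_{R,A}(N)$. For every $\epsilon>0$ there is $c>0$ such that, for almost all codes and every $A$,*
$$\Pr\{\nu_A\ge2^{n(\Phi_A^*+\epsilon)}\}\le2^{-cn}.$$

*Proof.* For $r<n$, the mean value theorem of Siegel and Rogers [16], [17] states that the linearly independent $r$-tuples of $\Lambda_F$ have intensity $V_F^{-r}$ times Lebesgue measure.

Split these tuples into those in $\Lambda_C^s\times\Lambda_F^{r-s}$ and the rest. Both intensities are invariant under $\mathrm{SL}_n(\mathbb R)$, which acts transitively on independent $r$-tuples. Both are thus multiples of Lebesgue measure. Fatou's lemma on large balls shows that each multiple is at least the density of its point set. These densities add up to $V_F^{-r}$, so equality holds. The rank-$r$ points of $\Lambda_A\cap\mathcal S_N$ therefore have intensity $1/V_{A,N}$.

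Let $\mathcal T$ be the event that $M^{1/2}E$ has operator norm at most $2^\delta\sqrt{nP}$. It fails with exponentially small probability. On $\mathcal T$, the projection of $E$ onto $\mathcal S_N$ has squared norm at most $2^{2\delta}rnP$, for all $N$ at once. The counted points in $\mathcal S_N$ then lie in a ball of volume at most $(2\pi eP)^{rn/2}2^{\delta rn}$.

Every nonzero $\Delta\in\Lambda_F^L$ has a rational column space. It is thus a rank-$r$ point of $\mathcal S_N$ for exactly one $N$ of rank $r$. Averaging over the code and using (9), we get
$$\mathbb E[\nu_A1_{\mathcal T}]\le2^{\delta Ln+o(n)}\sum_{N\ne0}2^{nf_{R,A}(N)}\le2^{\delta Ln+o(n)}\,2^{(n-n_0)\Phi_A^*}\sum_{N\ne0}2^{n_0(LR-d(N))}.$$
The last sum converges for $n_0=2^L$. Indeed, $N$ is determined by the wedge product of a basis, which has length $2^{d(N)}$ in a lattice of rank $\binom Lr<n_0$.

As $\Phi_A^*$ is bounded uniformly in $A$, Markov's inequality with $\delta=\epsilon/(2L)$ proves the claim on average over the code. Only $\ker A$ matters, and there are at most $p^{L^2}=2^{o(n)}$ kernels. A second use of Markov's inequality and a union bound finish the proof. ∎

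### B. Proofs of Theorems 1 and 2

*Theorem 1.* Given $U$, the matrices $T$ and $X$ determine each other. The values with posterior probability above $2^{-n(\Phi_A-\epsilon)}$ form a list to which Lemma 3 applies. This bounds one tail.

For the other tail, list the $\lceil2^{n(\Phi_A+\epsilon/2)}\rceil$ points of $X+\Lambda_A$ nearest to $\hat X$. By Lemma 4 and (8), this list misses $X$ with exponentially small probability. Its members with posterior probability below $2^{-n(\Phi_A+\epsilon)}$ have total mass at most $2^{1-n\epsilon/2}$.

The entropy statement follows from the first tail and from Fano's inequality for this list. The mutual information follows from the case $A=0$ and (4). ∎

*Theorem 2a).* There is nothing to prove if $N_R=\mathbb Z^L$. Otherwise let the integer matrix $A_0$ map $\mathbb Z^L$ onto $\mathbb Z^m$ with kernel $N_R$. The quotient $\Gamma/N_R$ has Gram matrix $\tilde M=(A_0M^{-1}A_0')^{-1}$. Under $\Pr_G$, the columns of $A_0E$ are $\mathcal N(0,P\tilde M^{-1})$.

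The nonzero primitive sublattices of the quotient are the $N/N_R$ with $N\supsetneq N_R$. Their values of $f_R$ are $f_R(N)-f_R(N_R)<0$. Apply Lemma 4 to $\tilde M$ with the zero matrix in place of $A$, so that $\Phi_0^*<0$, and use (8). Outside an exponentially unlikely event, $A_0X$ is the point of $A_0U+\Lambda_F^m$ nearest to $A_0\hat X$. This gives $A_0T$, and $A$ factors through $A_0$ modulo $p$. ∎

*Theorem 2b).* Every maximizer $N$ of $f_R$ contains $N_R$, so $f_{R,A}(N)\le f_R(N)-R$. All other values of $f_R$ stay a fixed distance below the maximum $\Phi_0$. Thus $\Phi_A\le\Phi_0-\gamma$, with $\gamma>0$ independent of $A$ and $n$. By Theorem 1, outside an exponentially unlikely event,
$$\Pr(AT\mid Y,U)=\frac{\Pr(T\mid Y,U)}{\Pr(T\mid Y,U,AT)}\le2^{-n\gamma/2}.$$
Any guess of $AT$ is therefore correct with exponentially small probability. ∎

### C. Proof of Theorem 3

*a)* Choose $R$ with $\sigma_1+\sum_\ell R_\ell<R<\sigma_2$, and choose $A$ with kernel $\mathbb F_p\bar q$. Condition (2) holds for large $p$, and the relay decodes $AT$ by Theorem 2a). Also $\Phi_A\ge R-\sigma_1>\sum_\ell R_\ell$.

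Let the $\varphi_\ell$ be independent uniform linear surjections onto $\mathbb F_p^{k_\ell}$, where $k_\ell=\lfloor nR_\ell/\log p\rfloor$. Two different matrices with the same value of $AT$ differ in every row, by (2). They therefore give the same message tuple $W$ with probability at most $\prod_\ell p^{-k_\ell}$. The separate binning maps thus form one universal hash family on each fiber of $A$.

Apply the leftover hash lemma [18] given $(Y,U,AT)$, after discarding the values of $T$ with posterior probability above $2^{-n(\Phi_A-\epsilon)}$. By Theorem 1, the mean variational distance between the conditional law of $W$ and the uniform law is at most
$$2^{-cn}+2^{-n(\Phi_A-\epsilon-\sum_\ell R_\ell)/2}.$$
This is exponentially small for small $\epsilon$. Fix maps that do at least as well. Since $W$ has $O(n)$ bits, continuity of entropy gives $I(W;Y,U,AT)\to0$. Section III-C delivers the messages.

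*b)* Weak secrecy and Theorem 1 give
$$\sum_\ell R_\ell\le\lim\tfrac1nH(T\mid Y,U)=\sum_i[R-\sigma_i]^+.$$
If the left side is positive, then $N_R\ne0$. Theorem 2b) forces $\bar N_R\subset\ker A$. By (2), $N_R$ has rank one and its generator has no zero entry. Hence $\sigma_1<R\le\sigma_2$, this generator is the shortest vector, and $\sum_\ell R_\ell\le R-\sigma_1\le S$.

*c)* Let $b_1,\dots,b_L$ attain the successive minima $\lambda_1\le\dots\le\lambda_L$ of $\Gamma$. For large $p$, some $b\in\{b_1,b_2\}$ has $A\bar b\ne0$. If $b_1$ has a zero entry, (2) allows us to take $b=b_1$. Let $\lambda$ be the length of $b$.

We first show that
$$\log(\lambda/\lambda_1)\le S+\log L.\tag{10}$$
If $S\ne\sigma_2-\sigma_1$, then $b_1$ has a zero entry and $\lambda=\lambda_1$. Otherwise take $N$ at the right end of the edge of slope $\sigma_2$. It has rank $r\ge2$ and $d(N)=\sigma_1+(r-1)\sigma_2$. Minkowski's second theorem gives $\lambda_1\lambda_2^{r-1}\le r^{r/2}2^{d(N)}$. Since $\lambda_1\ge2^{\sigma_1}$, we get $\lambda_2\le L2^{\sigma_2}$, and (10) follows.

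For fixed $Y$, let $\psi(x)$ be the probability over $T$ that the relay decodes correctly when $X=x$. Set $\psi=0$ outside $\mathcal V_C^L$. The substitution used in Lemma 3 gives $\sum_{w\in\Lambda_F}\psi(x+bw)\le1$. Indeed, the decoder's output is correct for at most one class of $w$ modulo $\Lambda_C$, and at most one $w$ in that class has $x+bw\in\mathcal V_C^L$.

Let $\gamma$ be the law $\mathcal N(0,(P/\lambda^2)I_n)$. Under $\Pr_G$, the component of $E$ in $\mathcal S_{\mathbb Zb}$ is $bz$ with $z\sim\gamma$. Within each coset of $\Lambda_F$, the density of $\gamma$ is largest in $\mathcal V_F$. Hence $\mathbb E_G\psi\le\gamma(\mathcal V_F)$, and reliability and (8) give $\gamma(\mathcal V_F)\ge2^{-o(n)}$.

Put $\vartheta(y)=\sum_{w\in\Lambda_F}e^{-y^2\|w\|^2/2P}$. As in [19], symmetry gives $\gamma(\mathcal V_F+w)\ge e^{-\lambda^2\|w\|^2/2P}\gamma(\mathcal V_F)$. Summing over $w$ yields $\vartheta(\lambda)\le2^{o(n)}$. We also use two consequences of Poisson summation [20]. First, $\vartheta(y)\le\max\{1,\lambda/y\}^n\vartheta(\lambda)$. Second, shifting a lattice cannot increase its Gaussian sum.

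Take a basis of $\Gamma$ adapted to the flag spanned by the $b_i$. Its Gram–Schmidt lengths $y_i$ satisfy $y_i\le\lambda_i$, and $\prod_i(\lambda_i/y_i)\le L^{L/2}$ by Minkowski's second theorem. Compare the posterior of $X$ with the law on $U+\Lambda_F^L$ proportional to $e^{-\|x-\hat X\|_M^2/2P}$. Summing one basis coordinate at a time bounds its normalizing constant by $\prod_i\vartheta(y_i)$.

The rows of $X$ are independent and centered, with energy at most $nP$, so $\mathbb E\|E\|_M^2\le nLP$. Gibbs' inequality now gives
$$\tfrac1nH(T\mid Y,U)\le\tfrac L2\log e+\sum_i\Big[\log\frac\lambda{y_i}\Big]^++o(1)\le\tfrac L2\log(eL)+\log\frac\lambda{\lambda_1}+o(1).$$
Weak secrecy and (10) complete the proof. ∎

### D. Proof of Lemma 2

Almost surely $H=H_1(I\ \ K)$ with $H_1$ invertible, and $K$ has a density. Let
$$u_K=\begin{pmatrix}I&K\\0&I\end{pmatrix},\qquad a_P=\operatorname{diag}(\sqrt P\,I_\eta,I_{m-\eta}),$$
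and let $\Omega_P$ be $a_Pu_K\mathbb Z^m$ scaled to covolume one.

Equidistribution of expanding horospheres [21] states that $\Omega_P$ converges in law to a Haar lattice for every absolutely continuous law of $K$. This remains true after conditioning on any event of positive probability that depends on $H$. Hence $(H,\Omega_P)$ converges to an independent pair.

In the coordinates $(z_1,z_2)=a_Pu_Kx$, the form $x'(M_0+PH'H)x$ equals
$$\|H_1z_1\|^2+\big\|M_0^{1/2}u_K^{-1}(P^{-1/2}z_1,z_2)\big\|^2.$$
For each $H$ this tends to a positive definite form. The scaled lattice is thus isometric to $G_P(H)\Omega_P$, where $G_P(H)$ converges in $\mathrm{SL}_m(\mathbb R)$. Invariance of the Haar measure gives the claim. ∎

### E. Proof of Theorem 5

*Zero entries.* If $\sigma_1<\sigma_2$, then $d(q)\le C/L=\frac\eta{2L}\log P+O(1)$. A vector with $q_\ell=0$ belongs to the channel lattice of the other $L-1$ users. The shortest vector of that lattice has logarithmic length $\frac\eta{2(L-1)}\log P+O(1)$ in probability. This follows from Lemma 2 if $\eta<L-1$, and from invertibility of the remaining channel matrix if $\eta=L-1$.

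With probability tending to one, therefore, $S=\sigma_2-\sigma_1$. By (5) and Lemma 1, the restriction on $q$ in $S_0$ can then be dropped as well. Both remaining quantities are invariant under scaling, so by Lemma 2 we evaluate them for a Haar lattice.

*The law of $S$.* Let $\Gamma_m$ be a Haar lattice of rank $m$, and let brackets denote the isometry class after scaling to covolume one. We use the classical unfolding formula of Siegel, in its form for sublattices [16], [22]. For $F\ge0$,
$$\mathbb E\sum_{\operatorname{rank}N=r}F\big(2^{d(N)},[N],[\Gamma_m/N]\big)=\frac{v_rv_{m-r}}{v_m}\int_0^\infty t^{m-1}\,\mathbb EF(t,[\Gamma_r],[\Gamma_{m-r}])\,dt,\tag{11}$$
where the two lattices on the right are independent.

Put $m=L-1$. If $q\in\Gamma_L$ has length $t$, then
$$\tau(q)-d(q)=\sigma_1([\Gamma_L/\mathbb Zq])-\tfrac Lm\log t.$$
By Lemma 1, at most one $\mathbb Zq$ makes this positive. Hence (11) gives
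$$\Pr\{\sigma_2-\sigma_1>x\}=\frac{v_m}{Lv_L}\,2^{-mx}\,\mathbb E\,2^{m\sigma_1(\Gamma_m)}.\tag{12}$$
This event is open. On its boundary some $q$ has $\tau(q)-d(q)=x$, which has probability zero by (11). So (12) is the required limit.

To evaluate the expectation we use an inclusion–exclusion over flags. It is known from the volumes of truncated fundamental domains [23], and we include the argument. For $0<y\le1$, consider the finite poset of all $N\subset\Gamma_m$ with $f_{\log y}(N)>0$. It contains neither $0$ nor $\Gamma_m$, and it is empty exactly when $2^{\sigma_1}\ge y$.

If the poset is nonempty, let $N^*$ maximize $f_{\log y}$. By (3), the order-preserving map $N\mapsto N\vee N^*$ stays in the poset. Since $N\subset N\vee N^*\supset N^*$, the order complex is contractible. Summing over all chains, including the empty one, we obtain
$$1\{2^{\sigma_1}\ge y\}=\sum_{N_1\subsetneq\dots\subsetneq N_{j-1}}(-1)^{j-1}.$$

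Fix the ranks $r_i=n_1+\dots+n_i$, with $r_j=m$. Applying (11) repeatedly, from the largest sublattice down, shows that the covolumes $t_i$ of such flags have intensity
$$\frac{v_{n_1}\cdots v_{n_j}}{v_m}\prod_{i<j}t_i^{\,n_i+n_{i+1}-1}\,dt_i.$$
Integrate over $t_i<y^{r_i}$ and use $\sum_{i<j}r_i(n_i+n_{i+1})=m(m-n_j)$. With $u=y^m$, this gives
$$\Pr\{2^{m\sigma_1}\ge u\}=\frac1{v_m}\sum_{n_1+\dots+n_j=m}\frac{(-1)^{j-1}v_{n_1}\cdots v_{n_j}}{\prod_{i<j}(n_i+n_{i+1})}\,u^{m-n_j}.$$
Since $\sigma_1(\Gamma_m)\le0$, integrating over $0<u\le1$ gives the expectation in (12). This proves (7).

*The law of $S_0$.* Without the restriction on $q$, the event $S_0>x$ says that the dual lattice has a primitive sublattice of rank $L-1$ whose successive minima are all below $2^{-x/L}$. By (5) and Lemma 1, this sublattice is unique.

The dual is again a Haar lattice. By [16], the bases of its primitive sublattices of rank $L-1$ have intensity $1/(\zeta(2)\cdots\zeta(L))$ times Lebesgue measure. The Wishart Jacobian for $L-1$ vectors in $\mathbb R^L$ is the constant $\prod_{i=2}^L\pi^{i/2}/\Gamma(i/2)$. The Gram matrices $G$ of these bases therefore have intensity $v_L^{-1}\prod_{i\le j}dG_{ij}$. In particular, the boundary of the event is null.

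Almost surely each sublattice has two bases, differing in sign, whose Gram matrix lies in a fixed Minkowski fundamental domain. By homogeneity, the probability is $\beta_L2^{-(L-1)x}$ with $\beta_L=w_L/(2v_L)$. Here $w_L$ is the volume of the reduced Gram matrices with all successive minima at most one. Up to rank three, the diagonal of a reduced Gram matrix consists of the squared minima.

For $L=2$ we have $w_2=1$. For $L=3$ the domain is $0\le2G_{12}\le G_{11}\le G_{22}\le1$, so $w_3=1/12$.

For $L=4$, write the diagonal as $a\le b\le c\le1$. The off-diagonal entries have a common sign and satisfy $2|G_{12}|,2|G_{13}|\le a$ and $2|G_{23}|\le b$. If the sign is negative, they also satisfy $2\sum_{i<j}|G_{ij}|\le a+b$. Hence
$$w_4=\frac18\int_{0\le a\le b\le c\le1}\Big(2a^2b-\frac{a^3}6\Big)\,da\,db\,dc=\frac1{384}.$$
Inserting $v_2=\pi/6$, $v_3=\zeta(3)/12$ and $v_4=\pi^2\zeta(3)/1080$ gives the table. ∎
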